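# Sweeping the Bins: The Joint Distribution of Any Number of Order Statistics of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint probabilities of several order statistics describe the delays in a queue and the losses of a portfolio, and they calibrate goodness-of-fit tests. For $n$ dependent variables, the general exact methods process one variable at a time, and their cost is exponential in the number $d$ of order statistics. We show that for a time-homogeneous Markov chain the exponent can be made independent of $d$. It is governed instead by the rank $r$ of the part of the transition kernel that crosses a threshold. Our algorithm processes one bin at a time and takes $2^{O(r)}\tilde O(dn^{2r})$ arithmetic operations after a precomputation inside each bin. In particular, the joint distribution function of all $n$ ordered waiting times of an M/M/1 queue can be evaluated exactly in $\tilde O(n^3)$ operations. We prove that no linear bin-by-bin method can use a table of smaller order than $n^{2r}$. Under the Exponential Time Hypothesis, no algorithm of any kind has exponent $o(r)$, and time-homogeneity cannot be dropped. Without a bound on the rank, the problem is #P-hard even for random walks with i.i.d. increments.

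## 1 Introduction

Sorting real random variables $X_1,\dots,X_n$ produces their order statistics $X_{(1)}\le\dots\le X_{(n)}$.

In many applications the $X_i$ are successive states of a process, and several ranks matter at once. A service guarantee may bound a list of delay percentiles, and a Kolmogorov–Smirnov band constrains every rank. Exact algorithms cut the line into bins at the thresholds and then work in one of two directions. Boncelet [3] adds one variable at a time. This accommodates dependence, but the cost is exponential in $d$. Galgana, Shi, Greenwald and Oyakawa [9] add one bin at a time. Their cost is polynomial in $n$ and $d$, but they need independent variables from a fixed number of populations.

Galgana, Greenwald and Oyakawa [8] use an idea from the second method to compress the tables of the first. They apply the resulting *spilling algorithm* to a random walk and name queues as another application. Its cost is still exponential in $d$. This suggests a question: **which kinds of dependence allow the computation itself to go bin by bin?**

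**Main Contribution.** For Markov chains we answer this in terms of the *cut rank* $r$, defined below.

- We give a bin-by-bin recurrence with tables of $2^{O(r)}n^{2r}$ numbers, each updated in nearly linear time for fixed $r$ (Theorems 1 and 2). The kernel may be dense and the state space continuous.
- For every fixed $r$, this table size is optimal up to a constant factor among linear bin-by-bin methods (Theorem 3).
- Under standard complexity assumptions, the exponent of any algorithm must grow linearly with $r$, and neither homogeneity nor the rank bound can be removed (Theorems 4 and 5).

We write $[k]=\{1,\dots,k\}$, and $\tilde O$ hides powers of $\log n$.

**Definition 1.** Let $Y_1,\dots,Y_n$ be a time-homogeneous Markov chain on a measurable space $\mathcal Y$, with initial law $\mu$ and kernel $P$. Let $X_i=\varphi(Y_i)$ for a measurable $\varphi:\mathcal Y\to\mathbb R$. Given ranks $c_1<\dots<c_d$ and thresholds $x_1\le\dots\le x_d$, we seek the joint cumulative distribution function (cdf)

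$$
\mathbb P\big(X_{(c_1)}\le x_1,\dots,X_{(c_d)}\le x_d\big).\tag{1}
$$

Put $L_j=\{\varphi\le x_j\}$ and $H_j=\{\varphi>x_j\}$. Write $P[S,S']$ for the block of $P$ that leads from $S$ to $S'$. The *cut rank* is the largest rank among the blocks $P[L_j,H_j]$ and $P[H_j,L_j]$, $j\in[d]$. Throughout, $r\ge1$ is an upper bound on it.

An i.i.d. sequence has cut rank at most 1, and so do the waiting times of an M/M/1 queue. An integer-valued chain with jumps of size at most $r$ has cut rank at most $r$, and so does a hidden Markov model with $r$ hidden states.

Section 2 restates (1) in terms of balls and bins, and Section 3 reviews earlier methods. Section 4 derives the recurrence and analyzes the algorithm. Section 5 passes from chains to other graphs, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 The Combinatorial Problem

Set $L_0=H_{d+1}=\emptyset$ and $L_{d+1}=H_0=\mathcal Y$. The $j$th *bin* is $\mathcal Y_j=L_j\setminus L_{j-1}$, and each $Y_i$ is a *ball*. Let $N_{1:j}$ be the number of balls in the first $j$ bins. Then $X_{(c_j)}\le x_j$ if and only if $N_{1:j}\ge c_j$. It costs nothing to allow other conditions on these counts, and weights that are not probabilities.

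**Definition 2.** Let $\mu$ be a finite measure, $P$ a bounded kernel and $g$ a bounded function on $\mathcal Y$. Let $K_1,\dots,K_d\subseteq\{0,\dots,n\}$ and $K_{d+1}=\{n\}$. The combinatorial problem is to compute

$$
Z=\int\mu(dy_1)P(y_1,dy_2)\cdots P(y_{n-1},dy_n)\,g(y_n)\prod_{j=1}^{d+1}\mathbf 1\{N_{1:j}\in K_j\}.
$$

We recover (1) with $g=1$ and $K_j=\{c_j,\dots,n\}$. General intervals $K_j$ give two-sided bands for the order statistics.

## 3 Related Works

### 3.1 Boncelet's Algorithm and Spilling

Boncelet [3] stores the law of the vector of bin counts after each ball, which takes $O(n^d)$ entries. For independent variables, Kiah, Vardy and Yao [12] obtain $O(dn^{d+1})$ operations from a trellis computation. The spilling algorithm [8] caps bin $j$ at $c_j-c_{j-1}$ balls, where $c_0=0$, and moves the excess to the right. It stores $\prod_j(1+c_j-c_{j-1})$ entries for each position of the current ball. This is about $(1+n/d)^d$ for evenly spaced ranks and $2^n$ for all ranks. Continuous dependent variables must first be discretized.

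### 3.2 Galgana and Shi's Insight and Level Crossings

The method of [9] rests on the fact that later conditions see the first $j$ bins only through their total count. For a Markov chain this total is not enough, since it also matters how the trajectory enters and leaves $L_j$.

For a nearest-neighbor walk, the missing information is essentially the number of crossings. This is the classical observation of Knight [13], and we do not claim polynomial time as new in that special case. Hong and Wang [11] describe a multitype branching structure for walks with bounded jumps. Haase, Kiefer and Lohrey [10] count trajectories with prescribed edge counts by the BEST theorem, and they prove hardness results for general automata. However, recording a count for every edge over a threshold takes $r(r+1)$ counters when jumps have size up to $r$, and it gives no useful bound for dense or continuous kernels.

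For i.i.d. increments, the Pollaczek–Wendel identity gives the law of a single order statistic. Pitman and Tang [15] review it and obtain joint limit laws near the minimum. We know of no earlier exact algorithm for (1) that is polynomial in $n$ and $d$ for all chains of bounded cut rank.

### 3.3 Borrowed Tools

Matrices of bounded cut rank are called quasiseparable, and Lemma 1 is a version of their usual representation [7]. Lemma 2 is Redheffer's rule for composing scattering matrices [16]. Lemma 3 is a standard Gaussian identity, related to MacMahon's master theorem. Using determinants to cancel closed loops is the idea behind supersymmetric formulas for local times [14]; see also [4]. Storing a low-rank matrix through polynomials in few variables goes back to Barvinok's permanent algorithm [2], and Anwar [1] treats permanents under bounds on the ranks of cuts. We combine these tools into a table that is closed both under adding a bin and under imposing its condition.

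## 4 Our Solution

We summarize the first $j$ bins by a matrix of order $r+1$ whose entries are generating functions. Indices $1,\dots,r$ describe the ways of crossing the threshold. Index $0$ describes the start and the end of the trajectory.

**Definition 3.** A *channel system* consists, for each $j\in\{0,\dots,d+1\}$, of a row $V_j$ of $r+1$ bounded functions on $L_j$ and a column $U_j$ of $r+1$ finite signed measures on $L_j$. Their entries with index $0$ are the restrictions of $g$ and $\mu$. For $j\ge1$ we require

$$
\begin{aligned}
V_j|_{L_{j-1}}&=V_{j-1}E_j, & P[L_{j-1},\mathcal Y_j]&=V_{j-1}J_j,\\
U_j|_{L_{j-1}}&=\tilde E_jU_{j-1}, & P[\mathcal Y_j,L_{j-1}]&=M_jU_{j-1}.
\end{aligned}\tag{2}
$$

Here $E_j$ and $\tilde E_j$ are real matrices of the form $1\oplus(\text{an }r\times r\text{ block})$. The column $J_j$ consists of finite signed measures on $\mathcal Y_j$, and the row $M_j$ of bounded functions on $\mathcal Y_j$. Entry $0$ of each is zero.

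**Lemma 1.** If the cut rank is at most $r$, then a channel system exists.

*Proof.* The functions $P(\cdot,S)|_{L_j}$ with $S\subseteq H_j$ span a space of dimension at most $r$. Select a basis from among them, pad it with zeros, and use it as entries $1,\dots,r$ of $V_j$. Define $U_j$ in the same way from the measures $P(y,\cdot)|_{L_j}$ with $y\in H_j$.

Since $H_j\subseteq H_{j-1}$, restricting these entries to $L_{j-1}$ gives elements of the previous spans. This yields $E_j$ and $\tilde E_j$. Since $\mathcal Y_j\subseteq H_{j-1}$, expanding in the previous bases yields $J_j$ and $M_j$. Coordinates in such a basis are fixed linear combinations of finitely many evaluations, so $J_j$ consists of finite signed measures and $M_j$ of bounded measurable functions. ∎

The algorithm sees bin $j$ only through four *local matrices*. Let $G_j(z)=\sum_{t=1}^n z^tP[\mathcal Y_j,\mathcal Y_j]^{t-1}$. With $U_j$ and $V_j$ restricted to $\mathcal Y_j$, put

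$$
\begin{aligned}
A_j&=J_jG_jM_j, & B_j&=E_j+J_jG_jV_j,\\
C_j&=\tilde E_j+U_jG_jM_j, & D_j&=U_jG_jV_j.
\end{aligned}
$$

These are matrices of order $r+1$ over $\mathbb B=\mathbb R[z]/(z^{n+1})$. They do not involve the bin conditions.

Now mark each ball in bin $i$ with a variable $z_i$. Let $\mathbb A_j$ be $\mathbb R[z_1,\dots,z_j]$ modulo the monomials of degree greater than $n$. Over this ring, define

$$
R_j=\sum_{t=1}^n\int_{L_j^t}U_j(dy_1)P(y_1,dy_2)\cdots P(y_{t-1},dy_t)V_j(y_t)\prod_{i=1}^tz_{\operatorname{bin}(y_i)}.
$$

Thus $R_0=0$. The entries of $R_j$ have no constant term, so all the exponential and geometric series below terminate. A bar over a matrix means that row $0$ and column $0$ are deleted.

**Lemma 2.** Write $R=R_{j-1}$, and let $A,B,C,D$ be the local matrices of bin $j$ at $z=z_j$. Then

$$
R_j=D+CR(I-AR)^{-1}B.\tag{3}
$$

The same identity holds with every matrix barred, and $\det(I-AR)=\det(I-\bar A\bar R)$.

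*Proof.* Split a trajectory in $L_j$ into maximal runs in $L_{j-1}$, which we call lower runs, and maximal runs in $\mathcal Y_j$. Trajectories with no lower run contribute $D$. By (2), each lower run is entered through $U_{j-1}$ and left through $V_{j-1}$, so it contributes $R$. The part between two lower runs contributes $A$. The possibly empty parts before the first lower run and after the last contribute $C$ and $B$. Hence $R_j=D+\sum_{k\ge0}CR(AR)^kB$.

Row $0$ and column $0$ of $A$ vanish, and $C_{s0}=B_{0s}=0$ for $s\ge1$. So the index $0$ never appears inside a product that contributes to $\bar R_j$. Finally, row $0$ of $AR$ vanishes and $\overline{AR}=\bar A\bar R$, which gives the determinant identity. ∎

The matrix $R_j$ has too many coefficients to store. In the spirit of [9], we want to impose the first $j$ conditions and then keep only the total count. Define the linear map $\Lambda_j:\mathbb A_j\to\mathbb B$ by

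$$
\Lambda_j(z_1^{k_1}\cdots z_j^{k_j})=z^{k_1+\dots+k_j}\prod_{i=1}^j\mathbf 1\{k_1+\dots+k_i\in K_i\}.
$$

Let $\pi_j:\mathbb B\to\mathbb B$ delete the terms $z^k$ with $k\notin K_j$. Checking on monomials, we find

$$
\Lambda_j\big(h(z_j)f\big)=\pi_j\big(h(z)\,\Lambda_{j-1}f\big)\qquad(h\in\mathbb B,\ f\in\mathbb A_{j-1}).\tag{4}
$$

The difficulty is that $\Lambda_j$ does not respect products, while (3) is nonlinear in $R$. We therefore need a family of functions of $R$ whose span is preserved by (3). All monomials in the entries would do, but there are $n^{\Theta(r^2)}$ of them. The following much smaller family suffices.

**Definition 4.** Let $a=(a_1,\dots,a_r)^\top$ and $b=(b_1,\dots,b_r)^\top$ be indeterminates. For $\sigma,\tau\subseteq\{0,\dots,r\}$ with $|\sigma|=|\tau|$, set

$$
T_j^{\sigma,\tau}(a,b)=\Lambda_j\Big(\det R_j[\sigma,\tau]\;e^{a^\top\bar R_jb}\Big).
$$

Here $\Lambda_j$ acts on coefficients, and the empty minor is $1$. The *table* $T_j$ is the collection of these polynomials.

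The entry $(R_{d+1})_{00}$ is the generating function of all trajectories. Therefore

$$
Z=[z^n]\,T_{d+1}^{\{0\},\{0\}}(0,0).\tag{5}
$$

The next two lemmas treat the two factors in Definition 4. Under (3), each transforms linearly up to a power of $\det(I-AR)$, and the two powers cancel. We keep the notation of Lemma 2.

**Lemma 3.** For new indeterminates $\xi,\eta$, let $\Delta=\sum_{s,t=1}^rA_{st}\,\partial_{\eta_s}\partial_{\xi_t}$. Then

$$
e^{\Delta}\,e^{\xi^\top\bar R\eta}=\frac{\exp\big(\xi^\top\bar R(I-\bar A\bar R)^{-1}\eta\big)}{\det(I-\bar A\bar R)}.
$$

*Proof.* Put $Q(u)=\bar R(I-u\bar A\bar R)^{-1}$ and $f(u)=e^{\xi^\top Q(u)\eta}/\det(I-u\bar A\bar R)$. By nilpotence, $f$ is a polynomial in $u,\xi,\eta$. We have $Q'=Q\bar AQ$, and the logarithmic derivative of the reciprocal determinant is $\operatorname{tr}(\bar AQ)$. Hence

$$
\partial_uf=\big(\operatorname{tr}(\bar AQ)+\xi^\top Q\bar AQ\eta\big)f=\Delta f.
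$$

Comparing coefficients of $u$ gives $f(u)=e^{u\Delta}f(0)$. Set $u=1$. ∎

**Lemma 4.** There are polynomials $\gamma^{\sigma,\tau}_{\sigma',\tau'}$ in $z_j$, depending only on $A,B,C,D$, such that

$$
\det(I-AR)\,\det R_j[\sigma,\tau]=\sum_{|\sigma'|=|\tau'|}\gamma^{\sigma,\tau}_{\sigma',\tau'}\det R[\sigma',\tau'].
$$

Each is, up to sign, a maximal minor of

$$
W=\begin{pmatrix}I&-A&B[\cdot,\tau]\\0&-C[\sigma,\cdot]&D[\sigma,\tau]\end{pmatrix}.
$$

*Proof.* By (3) and the Schur complement formula, the left side is the determinant of

$$
\begin{pmatrix}I-AR&B[\cdot,\tau]\\-C[\sigma,\cdot]R&D[\sigma,\tau]\end{pmatrix}=W\begin{pmatrix}I&0\\R&0\\0&I\end{pmatrix}.
$$

Apply the Cauchy–Binet formula. A nonzero maximal minor of the right factor uses the whole last block row. It also uses rows $\sigma'$ of the middle block row and the rows outside some $\tau'$ of the first, with $|\sigma'|=|\tau'|$. It then equals $\pm\det R[\sigma',\tau']$. ∎

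We can now state the recurrence. In it, $\Delta_j$ and $\gamma$ are formed from the local matrices of bin $j$ in the variable $z$.

**Theorem 1.** We have $T_0^{\emptyset,\emptyset}=1$, and the other entries of $T_0$ vanish. For $j\in[d+1]$,

$$
T_j^{\sigma,\tau}(a,b)=\pi_j\Big(e^{a^\top\bar D_jb}\sum_{\sigma',\tau'}\gamma^{\sigma,\tau}_{\sigma',\tau'}\,\big(e^{\Delta_j}T_{j-1}^{\sigma',\tau'}\big)(\bar C_j^\top a,\ \bar B_jb)\Big).\tag{6}
$$

*Proof.* The initial values follow from $R_0=0$. Substitute $\xi=\bar C^\top a$ and $\eta=\bar Bb$ in Lemma 3 and multiply by $e^{a^\top\bar Db}$. By Lemma 2,

$$
\frac{e^{a^\top\bar R_jb}}{\det(I-AR)}=e^{a^\top\bar Db}\Big[e^\Delta e^{\xi^\top\bar R\eta}\Big]_{\xi=\bar C^\top a,\ \eta=\bar Bb}.
$$

Multiplying by the identity of Lemma 4 cancels the determinant:

$$
\det R_j[\sigma,\tau]\,e^{a^\top\bar R_jb}=e^{a^\top\bar Db}\sum_{\sigma',\tau'}\gamma^{\sigma,\tau}_{\sigma',\tau'}\Big[e^\Delta\big(\det R[\sigma',\tau']\,e^{\xi^\top\bar R\eta}\big)\Big]_{\xi=\bar C^\top a,\ \eta=\bar Bb}.
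$$

The polynomials $\det R[\sigma',\tau']\,e^{\xi^\top\bar R\eta}$ have coefficients in $\mathbb A_{j-1}$. Each coefficient on the right is a linear combination of those coefficients, with multipliers that involve only $z_j$. Applying $\Lambda_j$ and using (4) gives (6). ∎

### 4.1 Algorithm and Performance Analysis

> **Algorithm 1: Sweeping algorithm**
>
> **Input:** $n$, the sets $K_j$, and the local matrices $A_j,B_j,C_j,D_j$ for $j\in[d+1]$.
>
> 1. Set $T^{\emptyset,\emptyset}\leftarrow1$ and all other entries to $0$.
> 2. For $j=1,\dots,d+1$:
>    - (a) apply $e^{\Delta_j}$ to each entry;
>    - (b) substitute $\bar C_j^\top a$ and $\bar B_jb$ for its arguments;
>    - (c) combine the entries using the coefficients $\gamma$;
>    - (d) multiply each entry by $e^{a^\top\bar D_jb}$ and apply $\pi_j$.
> 3. Return $[z^n]\,T^{\{0\},\{0\}}(0,0)$.

**Theorem 2.** Algorithm 1 returns $Z$. Its table holds at most $\binom{2r+2}{r+1}(n+1)^{2r}$ numbers. It can be run with

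$$
2^{O(r)}\,d\,n^{2r}\log n\log\log n
$$

exact arithmetic operations and zero tests.

*Proof.* Correctness follows from Theorem 1 and (5).

There are $\binom{2r+2}{r+1}$ pairs $(\sigma,\tau)$. Each entry has the form $\sum f_{\alpha,\beta}\,a^\alpha b^\beta$, with $f_{\alpha,\beta}\in\mathbb B$ and $|\alpha|=|\beta|\le n$. Steps (a)–(c) preserve this form. In step (d) we may discard degrees above $n$, because multiplication never lowers the degree and $T_j$ has no such terms. At most $m=(n+1)^{2r-1}$ monomials occur, which gives the table size.

Two polynomials of degree $\ell$ can be multiplied in $O(\ell\log\ell\log\log\ell)$ operations [5]. Put $\mathsf M=n\log n\log\log n$. A product in $\mathbb B$ then costs $O(\mathsf M)$. By Kronecker substitution, a convolution of length $\ell\le n+1$ over $\mathbb B$ costs $O(\ell\mathsf M)$.

For $\lambda\in\mathbb B$, consider the following operations on one entry. Here $e_s$ denotes a unit vector.

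1. *Applying $\exp(\lambda\partial_{a_t}\partial_{b_s})$.* In terms of $\hat f_{\alpha,\beta}=\alpha!\,\beta!\,f_{\alpha,\beta}$, the new value of $\hat f_{\alpha,\beta}$ is $\sum_i\frac{\lambda^i}{i!}\hat f_{\alpha+ie_t,\beta+ie_s}$.
2. *Multiplying by $\exp(\lambda a_sb_t)$.* The new value of $f_{\alpha,\beta}$ is $\sum_i\frac{\lambda^i}{i!}f_{\alpha-ie_s,\beta-ie_t}$.
3. *Substituting $a_s+\lambda a_t$ for $a_s$, with $s\ne t$.* In terms of $\hat f_{\alpha,\beta}=\alpha_s!\,f_{\alpha,\beta}$, the new value of $\hat f_{\alpha,\beta}$ is $\sum_i\frac{\lambda^i}{i!}\hat f_{\alpha+ie_s-ie_t,\beta}$. The same applies to $b$.
4. *Scaling one variable by $\lambda$, or permuting the $a_s$ or the $b_s$.*

In the first three cases, the monomials split into disjoint lines of length at most $n+1$, and the operation is a convolution on each line. So each of the four operations costs $O(m\mathsf M)$, including the computation of the $n$ powers of $\lambda$.

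Steps (a) and (d) consist of $r^2$ operations of types 1 and 2 respectively. For step (b), note that every nonzero element of $\mathbb B$ is a unit times a power of $z$. A matrix entry with the least such power divides all other entries, so it can serve as a pivot to clear its row and column. Each division costs $O(n^2)$. Repeating this writes $\bar C_j^\top$ and $\bar B_j$ as products of $O(r^2)$ matrices of types 3 and 4.

In step (c), each $\gamma$ is a determinant of order at most $2r+2$. Laplace expansion with stored minors computes it with $2^{O(r)}$ products in $\mathbb B$. Forming all the combinations takes $2^{O(r)}m$ further products. Each bin therefore costs $2^{O(r)}m\mathsf M$. ∎

### 4.2 Examples

It remains to compute the local matrices. We do this for finite chains and for the two applications named in [8], random walks and queues.

**Corollary 1.** For any ranks and thresholds, the cdf (1) can be computed exactly within the following bounds.

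1. For a finite chain with rational data: $n^{O(r)}$ times a polynomial in the input length, in bit operations.
2. For a chain on $\mathbb Z$ with a fixed starting point and jumps of size at most $r$: $2^{O(r)}\tilde O(dn^{2r})$ arithmetic operations. The jump law may depend on the position.
3. For a walk from $0$ whose steps are differences of independent $\operatorname{Exp}(\lambda)$ and $\operatorname{Exp}(\lambda')$ variables, and for the waiting times of an initially empty M/M/1 queue with service rate $\lambda$ and arrival rate $\lambda'$: $\tilde O(dn^2)$ arithmetic operations, given the numbers $e^{\lambda x_j}$ and $e^{\lambda'x_j}$.

*Proof.* (1) The construction of Lemma 1 is Gaussian elimination, and the local matrices require $n$ matrix powers per bin. With these channels, each number in $T_j$ is a signed sum of $(2r|\mathcal Y|)^{O(n)}$ terms. Each term is a product of at most $2n$ input numbers, divided by some $k!$ with $k\le n$. These numbers therefore have polynomial length, and evaluating (6) by direct expansion gives the bound.

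(2) Restrict $P$ to an interval of $O(rn)$ sites that contains every reachable site. As entries $1,\dots,r$ of $V_j$ and $U_j$, take the indicators of, and the unit masses at, the $r$ highest sites of $L_j$. Pad with zeros if there are fewer sites. Then (2) holds. The local matrices come from applying the banded matrix $P[\mathcal Y_j,\mathcal Y_j]$ to $O(r)$ vectors $n$ times. Over all bins this costs $O(r^3n^2+r^2nd)$.

(3) With $\theta=\lambda\lambda'/(\lambda+\lambda')$, the density of a move from $y$ to $y'$ is $\theta e^{\lambda y}e^{-\lambda y'}$ for $y'>y$ and $\theta e^{-\lambda'y}e^{\lambda'y'}$ for $y'<y$. So (2) holds with $r=1$, where the entries with index 1 are

$$
V_j:\ e^{\lambda y},\qquad J_j:\ \theta e^{-\lambda y}dy,\qquad M_j:\ e^{-\lambda'y},\qquad U_j:\ \theta e^{\lambda'y}dy.
$$

We replace these entries by zero in $J_1$, $M_1$, $V_{d+1}$ and $U_{d+1}$. The waiting times follow the same walk with negative positions reset to $0$. For them we may assume $x_1\ge0$, and we replace the part of the displayed measure $U_j$ on the negative half-line by an atom of mass $\theta/\lambda'$ at $0$.

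In both cases, $P[\mathcal Y_j,\mathcal Y_j]$ maps a bounded function $c+p(y)e^{\lambda y}+q(y)e^{-\lambda'y}$ on the bin, with $p$ and $q$ polynomials, to another such function. The degrees rise by at most one. Integration by parts computes the image, and its integrals against $J_j$ and $U_j$, in time linear in the degrees. The local matrices thus cost $O(n^2)$ per bin. ∎

For the walk with steps in $\{-1,0,1\}$ studied in [8], and for the queue, the table consists of six arrays of size $(n+1)\times(n+1)$, whatever the value of $d$. The queue needs no discretization.

## 5 Extensions

The spilling algorithm is formulated for Markov random fields on graphs. The sweep extends from paths to all subdivisions of a fixed graph.

**Corollary 2.** Take a directed multigraph with $v$ vertices and $m$ edges, and replace each edge by a path, obtaining $n$ vertices in all. Consider a random field on these vertices with values in a finite set $\mathcal Y\subset\mathbb R$, whose law is proportional to a product of edge potentials. Suppose that all edges of the $s$th path carry the same potential $P_s$, of cut rank at most $r$. Then every joint cdf of its order statistics can be computed in $|\mathcal Y|^{v+O(1)}n^{O(mr)}$ arithmetic operations.

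*Proof.* Sum over the values of the $v$ original vertices, shifting the sets $K_j$ to account for them. Paths without interior vertices contribute known factors, so assume that path $s$ has $n_s\ge1$ interior vertices. They form a weighted chain with kernel $P_s$. Its initial weight $\mu_s$ is a row of $P_s$, and its terminal weight $g_s$ is a column of $P_s$.

Join these chains into one chain of length $\sum_sn_s$ on $[m]\times\mathcal Y$. Give the move $(s,y)\to(s,y')$ weight $w_sP_s(y,y')$, and the move $(s,y)\to(s+1,y')$ weight $g_s(y)\mu_{s+1}(y')$. Start with $\mu_1$ on label $1$ and end with $g_m$ on label $m$. The cut rank is at most $mr+m-1$.

The resulting $Z$ is a polynomial in $w_1,\dots,w_m$, and the weight we need is its coefficient of $\prod_sw_s^{n_s-1}$. Interpolate it from at most $n^m$ runs of Algorithm 1. The normalizing constant is obtained in the same way, with no bin conditions. ∎

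The same concatenation handles the pooled observations of $m$ independent chains of any lengths. When each chain is an i.i.d. sequence, this recovers polynomial time for the $m$-population problem of [9].

## 6 Lower Bounds

### 6.1 The Size of the Table

Spilling shows that a natural table can sometimes be compressed a great deal. We show that ours cannot.

Fix $n$, a finite state space and a threshold, and let the chain start below the threshold. The *lower data* are the initial law, the rows of $P$ for states at or below the threshold, and the conditions at or below it. The remaining rows and conditions are the *upper data*. A *linear sweep of size $S$* for a family of instances is a pair of arbitrary maps $\Phi,\Psi$ into $\mathbb R^S$ such that the cdf equals

$$
\langle\Phi(\text{lower data}),\ \Psi(\text{upper data})\rangle.
$$

This covers every method that computes $S$ numbers from the lower data and afterwards updates them linearly using the upper data.

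**Theorem 3.** For each fixed $r\ge1$, there is a family of chains with $2r+2$ states and cut rank at most $r$ for which every linear sweep has size $\Omega(n^{2r})$.

*Proof.* Take an absorbing state of value 1, $r$ lower states of value 2, $r$ upper states of value 3, and an absorbing state of value 4. Start at the first lower state, and cut at the threshold 2.

Lower state $s$ stays in place with probability $\theta$, moves to upper state $t$ with probability $Q_{st}$, and is otherwise absorbed at value 1. Upper states behave in the same way, with parameters $\theta',Q'$ and absorption at value 4. The cut rank is at most $r$. The probability of avoiding absorption is

$$
\mathbb P(X_{(n)}\le3)-\mathbb P(X_{(1)}\le1,\ X_{(n)}\le3)=e_1^\top\begin{pmatrix}\theta I&Q\\Q'&\theta'I\end{pmatrix}^{n-1}\mathbf 1.\tag{7}
$$

The two cdfs have the same upper data, so a linear sweep of size $S$ also writes (7) as an inner product in $\mathbb R^S$.

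Put $Q=\xi\eta^\top$, and let all parameters range over small positive numbers. Form the coefficient matrix of the polynomial (7). Its rows are indexed by monomials in $(\theta,\xi,\eta)$ and its columns by monomials in $(\theta',Q')$. Monomials are linearly independent on an open set, so $S$ is at least the rank of this matrix.

Keep the rows whose degree $k$ in $\eta$ is even and positive, and the columns whose degree in $Q'$ is even. A trajectory with $k$ upward crossings has $k$ or $k-1$ downward crossings, and only the first kind survives. Those with $i$ lower stays and $i'=n-1-2k-i$ upper stays contribute

$$
\binom{i+k}{k}\binom{i'+k-1}{k-1}\,\theta^i\,\theta'^{\,i'}\,\xi_1\,(\eta^\top Q'\xi)^{k-1}(\eta^\top Q'\mathbf 1).
$$

Consider the row of $\theta^i\xi_1\xi^\alpha\eta^\beta$, where $|\alpha|=k-1$ and $|\beta|=k$. In each monomial of its support, $\theta'$ has exponent $i'$, and the exponent matrix of $Q'$ has row sums $\beta$ and column sums $\alpha+e_t$ for some $t$. The lexicographically largest choice, $\alpha+e_1$, does occur, because all terms are positive and a nonnegative integer matrix exists for any margins with equal totals.

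Rows with different $(i,\beta)$ therefore have disjoint supports. Rows with the same $(i,\beta)$ and different $\alpha$ have different largest column sums. So all these rows are linearly independent, and

$$
S\ge\sum_{\substack{2\le k<n/2\\k\text{ even}}}(n-2k)\binom{k+r-2}{r-1}\binom{k+r-1}{r-1}=\Omega(n^{2r}).\qquad∎
$$

Algorithm 1 is a linear sweep for this family. At the cut, take the columns of $Q$ and the unit masses at the lower states as channels. Its table size is thus optimal up to a factor depending only on $r$.

### 6.2 The Rank and Homogeneity

For arbitrary algorithms we use the following theorem [6]. Under the Exponential Time Hypothesis (ETH), there is no computable $f$ such that the existence of a $\kappa$-clique in a graph on $\nu$ vertices can be decided in time $f(\kappa)\nu^{o(\kappa)}$. Below, $\mathcal L$ is the input length, with $n$ in unary and rational numbers in binary.

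**Lemma 5.** Consider the problem of computing the coefficient of $(w_1\cdots w_k)^m$ in a product of $km$ nonzero linear forms in $w_1,\dots,w_k$. The forms have nonnegative rational coefficients, and every variable occurs in some form. Under ETH, this problem has no algorithm with running time $f(k)\mathcal L^{o(k)}$.

*Proof.* Take a graph on $[\nu]$. Interpolate a polynomial $\chi$ of degree less than $\nu^2$ such that $\chi(u+\nu u')$ is the adjacency indicator of $u,u'\in[\nu]$. The number of ordered $\kappa$-cliques is the sum of $\prod_{s<t}\chi(w_s+\nu w_t)$ over $w\in[\nu]^\kappa$. This product has degree less than $\delta=\kappa\nu^2$ in each variable. Let

$$
h(w)=\sum_{i=0}^{\delta-1}\Big(\sum_{u=1}^\nu u^i\Big)w^{\delta-1-i}.
$$

For $i<\delta$, the coefficient of $w^{\delta-1}$ in $w^ih(w)$ is $\sum_uu^i$. So the number of ordered cliques is

$$
[(w_1\cdots w_\kappa)^{\delta-1}]\ \prod_{s<t}\chi(w_s+\nu w_t)\prod_sh(w_s).\tag{8}
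$$

Write this product as $\prod_{l=1}^qf_l(\ell_l)$, where $q=\binom{\kappa+1}2$, $\deg f_l<\delta$, and each $\ell_l$ is a linear form with nonnegative coefficients.

Put $\Gamma(u)=\prod_{i=1}^\delta(u+i)$. Lagrange interpolation gives rationals $\omega_{l,i}$ with $f_l(u)=\sum_i\omega_{l,i}\Gamma(u)/(u+i)$. Hence

$$
\Gamma_{l,\varepsilon}(u):=\prod_{i=1}^\delta(u+i+\varepsilon\omega_{l,i})=\Gamma(u)+\varepsilon f_l(u)+O(\varepsilon^2).
$$

It follows that $\prod_lf_l(\ell_l)$ is the coefficient of $\varepsilon^q$ in $\prod_l\big(\Gamma_{l,\varepsilon}(\ell_l)-\Gamma(\ell_l)\big)$. This polynomial has degree at most $m=q\delta$ in $\varepsilon$. Interpolate it from $m+1$ rational values of $\varepsilon$ for which all $|\varepsilon\omega_{l,i}|<1$. At each value it expands into $2^q$ signed products, each of $m$ affine forms with nonnegative coefficients and positive constant terms.

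Homogenize these forms with a new variable $w_k$, where $k=\kappa+1$. Every exponent in the required monomial is at most $m$. Multiply by single variables to raise each exponent to $m$, which leaves $km$ forms in all. We have reduced (8) to $2^q(m+1)$ instances, each of size polynomial in $\kappa\nu$. ∎

**Theorem 4.** Under ETH, the joint cdf cannot be computed in time $f(k)\mathcal L^{o(k)}$ in any of the following settings.

1. Homogeneous finite chains of cut rank at most $k$, with $d=n$. This holds even when the $X_i$ are independent and come from $k$ populations.
2. Independent variables with arbitrary laws, with $d=k-1$.
3. Time-inhomogeneous Markov chains on $[k]$ with steps in $\{-1,0,1\}$, with $d=k-1$.

*Proof.* Let the forms in Lemma 5 be $\sum_sp_{i,s}w_s$ for $i\in[n]$, where $n=km$. Scale them so that $\sum_sp_{i,s}=1$, and let $\Pi$ be the required coefficient.

(1) For $u>0$, let population $s$ take the value $i\in[n]$ with probability $p_{i,s}u^i/Z_s(u)$, where $Z_s(u)$ normalizes. Draw $n$ independent values, cycling through the populations. The pair (population, value) is a homogeneous Markov chain whose kernel has at most $k$ distinct rows, so its cut rank is at most $k$. The quantity

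$$
\prod_sZ_s(u)^m\cdot\mathbb P\big(X_{(j)}\le j\text{ for all }j\in[n]\big)
$$

is a polynomial in $u$ of degree at most $n(n+1)/2$. This degree is attained only by samples that are permutations of $[n]$, and the corresponding coefficient is $(m!)^k\Pi$. Interpolation recovers it.

(2) Let $X_i=s$ with probability $p_{i,s}$, and use the thresholds $1,\dots,k-1$. Then $\Pi=\mathbb P(N_{1:j}=jm\text{ for all }j<k)$. Since $\mathbf 1\{N=c\}=\mathbf 1\{N\ge c\}-\mathbf 1\{N\ge c+1\}$, this is a signed sum of $2^{k-1}$ joint cdfs.

(3) Replace each $X_i$ from part 2 by the sequence $1,2,\dots,k,k-1,\dots,2$, with the term $X_i$ of the ascending part written twice. Concatenate these $n$ sequences, each of length $2k-1$. During an ascent, the time and the position reveal whether the repetition has already occurred, so the result is a Markov chain with time-dependent transitions. Its bin counts are those of part 2 plus a fixed vector. Hence $\Pi$ is again a signed sum of $2^{k-1}$ joint cdfs. ∎

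Part 1 matches the exponent $O(r)$ of Corollary 1. In part 3 every one-step kernel has cut rank at most 1, so homogeneity cannot be dropped. Parts 1 and 2 also show that the exponent must grow linearly with the number of populations in the setting of [9], and with $d$ in the setting of [8].

### 6.3 Random Walks with Long Jumps

In view of the Pollaczek–Wendel identity, one might hope that i.i.d. increments could replace the rank bound. They cannot, unless every problem in #P has a polynomial-time algorithm.

**Theorem 5.** Computing the joint cdf of all $n$ order statistics of a random walk with i.i.d. integer increments is #P-hard under Turing reductions, even when the increments have size $O(n^2)$.

*Proof.* We reduce from the permanent of a matrix $W\in\{0,1\}^{k\times k}$, which is #P-hard [17]. Put $h=4k^2$, $\alpha_s=2h+s$ and $\beta_t=5h+kt$, for $s,t\in[k]$. For $u>0$, allow the following steps, with probabilities proportional to their weights:

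- $\alpha_s$, with weight $u^s$;
- $\beta_t-\alpha_s=3h+kt-s$, with weight $W_{st}$;
- $-\beta_t$, with weight $u^t$.

These steps are all distinct. Start from $X_0=0$ and take $n=3k$. Let $\mathcal E$ be the event that $X_1,\dots,X_n$ are nonnegative and that their sorted vector is coordinatewise at most

$$
(\underbrace{0,\dots,0}_k,\ \alpha_1,\dots,\alpha_k,\ \beta_1,\dots,\beta_k).
$$

Its probability is the difference of two joint cdfs, with first thresholds $0$ and $-1$.

Every step is within $k^2$ of $2h$, $3h$ or $-5h$, and $3k^2<h$. So a return to zero takes at least three steps, and a return in exactly three uses one step of each kind. On $\mathcal E$ there are at least $k$ returns. The walk therefore consists of $k$ excursions of length three, and nonnegativity puts the negative step last in each.

The second position of each excursion is then some $\beta_t>\alpha_k$. At least $2k$ positions must be at most $\alpha_k$, so each first position is some $\alpha_s$. Thus the $i$th excursion is $0\to\alpha_{s_i}\to\beta_{t_i}\to0$, with weight $W_{s_it_i}u^{s_i+t_i}$.

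The remaining conditions say that the sorted vectors of the $s_i$ and of the $t_i$ are both at most $(1,\dots,k)$. After clearing the normalizing constant, $\mathbb P(\mathcal E)$ is a polynomial in $u$ of degree at most $k(k+1)$. This degree is attained exactly when both sequences are permutations, so its coefficient is $k!\operatorname{per}W$. Interpolation completes the reduction. ∎

## 7 Conclusion

For a homogeneous Markov chain of bounded cut rank, the joint cdf of any number of order statistics can be computed bin by bin in polynomial time. A table of order $n^{2r}$ suffices, and every linear sweep needs that much in the worst case. Under standard complexity assumptions, polynomial time is lost if either homogeneity or the rank bound is removed.

Our bounds concern exact arithmetic. The recurrence involves subtraction, and we have neither implemented it nor analyzed it in floating point. It would be useful to know whether a subtraction-free recurrence can achieve the same table size.
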